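# Learning the Regularization Parameters of the Regularized Maximum-Likelihood Classifier: The Minimax Cost of Deciding How Far to Trust Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized maximum-likelihood (RML) classifier blends discrete training data with prior knowledge, given as two uncertainty classes of feature distributions. The best blend depends on the unknown distributions. We ask how much expected error must be given up when the blend is chosen from the training data, with no assumption on the number of states or on the quality of the prior knowledge. For stratified samples of size $n\ge16$, we construct an error estimator whose minimizer over the two regularization parameters loses at most a universal constant times $n^{-1/2}(\log n)^{1/4}(\log\log n)^{1/2}$. For equiprobable classes and all large even $n$, we prove that no rule for choosing the parameters improves on this order in the worst case. Both logarithmic factors are therefore necessary. Two standard rules miss this rate. Tuning by Stein's unbiased risk estimate can give an expected error approaching $1/2$ where the best parameters give zero error. Tuning by leave-one-out can lose order $n^{-1/3}$ even when the prior knowledge is exact.

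*Keywords:* Discrete classification, uncertainty class, regularized maximum-likelihood, error estimation, minimax regret

## 1. Introduction

A network of a few binary genes already has more states than a typical phenotype study has sample points. Most states are then observed rarely or never, and a classifier designed from data alone has little to say about them. Pathway knowledge can fill the gap, but it may be incomplete or wrong, and the designer must decide how much weight to give it.

Esfahani et al. [1] express this decision through two regularization parameters, one for each label. Their regularized maximum-likelihood (RML) classifier moves from the histogram rule to a purely knowledge-based classifier as the parameters increase. Unlike the Bayesian approach of [2], it needs no prior distribution on the uncertainty classes. They define the optimal parameters as the minimizers of the expected true error. Since these depend on the unknown distributions, they tune their pathway example by Stein's unbiased risk estimate (SURE). This gives a shrinkage estimator of the kind studied in [3, 4], which targets the squared error of the bin probabilities.

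Here we ask whether the parameters that are optimal for classification can be learned from the training data, and at what cost. We require a guarantee that holds for any number of states and any uncertainty classes. We show that the worst-case cost is at most of order

$$
\rho_n=\frac{(\log n)^{1/4}(\log\log n)^{1/2}}{\sqrt n},
\tag{1}
$$

and that for equiprobable classes and large even $n$ it is exactly of this order.

The question is closely tied to error estimation. For the histogram rule, the exact performance of the classical estimators is given in [5]. Under random sampling, leave-one-out has root-mean-square error $O(n^{-1/4})$ regardless of the number of bins [6, Ch. 24]. On count data, leave-one-out is essentially the Good–Turing estimator [7]. Acharya et al. [8] smooth that estimator and come within $n^{-1/5}$, up to logarithms, of the best label-invariant classifier. Their benchmark makes no use of knowledge about individual bins.

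The closest work is that of Chen et al. [9] on compound selection from independent Gaussian observations, which includes an extension to Poisson observations. They insert a sinc kernel into Stein's identity and optimize the resulting estimate over a family of threshold rules. Their regret is of order $n^{-1/2}$, with $n$ the number of units, and is minimax up to logarithmic factors. They also show that the minimax mean-squared error for evaluating one fixed rule is of order $\sqrt{\log n}/n$; see also [10]. We borrow their idea of a sinc correction. An additional $\sqrt{\log\log n}$ is known to separate pointwise from uniform estimation of analytic functions [11].

We go beyond these results in two ways. First, our upper bound covers multinomial counts with arbitrary bin probabilities, from unseen bins to bins holding most of the sample, with one universal constant. Second, we determine the logarithmic factors for *choosing* the parameters. Lower bounds for estimation do not give this, since one can often choose well without estimating well. Our models differ from those of [9], so the theorems there are not special cases of ours.

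Section 2 defines the regret of a tuning rule. Section 3 introduces the error estimator. Section 4 gives the upper and lower bounds on the regret and examines SURE and leave-one-out. Section 5 concludes, and the proofs are in the appendices.

Throughout, $\mathrm I_A$ is the indicator of $A$, $\|\cdot\|$ is the Euclidean norm, and $P_\mu(j)=e^{-\mu}\mu^j/j!$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $C$ and $\kappa$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2. Regularized maximum-likelihood and the regret of tuning

The feature takes values in $\{1,\dots,b\}$. Label $y\in\{0,1\}$ has known probability $c_y$ and unknown conditional distribution $p^y$. Sampling is stratified: the count vectors $u^0,u^1$ are independent, and $u^y$ is multinomial with parameters $n_y=c_yn\ge1$ and $p^y$.

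Prior knowledge consists of two finite uncertainty classes $\Pi^0,\Pi^1$ of distributions, with averages $\bar p^0,\bar p^1$. We assume no relation between $\Pi^y$ and $p^y$. For $\lambda=(\lambda_0,\lambda_1)\in[0,1]^2$, the RML estimate [1, Lemma 1] is

$$
\hat p^y(k)=\frac{(1-\lambda_y)u^y_k+\lambda_y\bar p^y(k)}{(1-\lambda_y)n_y+\lambda_y}
=(1-w_y)\frac{u_k^y}{n_y}+w_y\bar p^y(k),
\qquad w_y=\frac{\lambda_y}{(1-\lambda_y)n_y+\lambda_y}.
\tag{2}
$$

The map $\lambda\mapsto w$ is a bijection of $[0,1]^2$, and we use the two parameterizations interchangeably. The RML classifier and its true error are

$$
\psi_\lambda(k)=\mathrm I_{\{c_1\hat p^1(k)\ge c_0\hat p^0(k)\}},\qquad
\epsilon(\lambda)=\sum_{k=1}^b\big[c_0p^0(k)\psi_\lambda(k)+c_1p^1(k)(1-\psi_\lambda(k))\big].
\tag{3}
$$

A *tuning rule* $\hat\lambda$ is any function of the sample and the uncertainty classes, possibly randomized, with values in $[0,1]^2$. Its *regret* is

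$$
\mathrm{Reg}(\hat\lambda)=\mathrm E\,\epsilon(\hat\lambda)-\min_{\lambda}\mathrm E\,\epsilon(\lambda).
\tag{4}
$$

The second term is the optimum defined in [1, Section 4.1], for fixed uncertainty classes. If the classes are random and independent of the sample, our upper bounds hold conditionally on them, and hence on average.

## 3. Estimating the true error

### 3.1. Thresholds

Fix $\lambda$, a label $y$, and the counts of the other label. Let $s_k^y(\lambda)$ be the number of values $j\in\{0,\dots,n_y\}$ for which bin $k$ would receive label $1-y$ if $u_k^y$ were replaced by $j$ in (2). Since $\hat p^y(k)$ is nondecreasing in $u_k^y$, these values form an initial segment. Therefore

$$
\epsilon(\lambda)=\sum_{y=0}^1c_y\sum_{k=1}^bp^y(k)\,\mathrm I_{\{u_k^y<s_k^y(\lambda)\}}.
\tag{5}
$$

Resubstitution replaces $p^y(k)$ by $u_k^y/n_y$. Its bias is explained by the following identity, for a Poisson variable $u$ with mean $\mu$:

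$$
\mathrm E\big[(u-\mu)\mathrm I_{\{u<s\}}\big]=-sP_\mu(s).
\tag{6}
$$

Adding the Good–Turing term $s\,\mathrm I_{\{u=s\}}$ removes this bias, but the term is too variable when $s$ is large. We smooth it with a bandwidth that depends on $s$.

### 3.2. The correction term

For a class sample size $N$ and $1\le s\le N+1$, put

$$
\ell_s=\log\frac{e(N+1)}s,\qquad \omega_s=\sqrt{40\ell_s/s}.
$$

Set $h_0=0$ and, for integers $j\ge0$,

$$
h_s(j)=
\begin{cases}
s\,\mathrm I_{\{j=s\}},&\omega_s\ge1,\\[4pt]
s\,\dfrac{\sin(\omega_s(j-s))}{\pi(j-s)}\,e^{-(j-s)^2/s}\,\mathrm I_{\{j\ge1\}},&\omega_s<1.
\end{cases}
\tag{7}
$$

The quotient is read as $\omega_s/\pi$ when $j=s$.

**Lemma 1** (Correction Term). *Let $L\ge\log(e(N+1))$, let $s\in\{0,\dots,N+1\}$, and let $u$ be Poisson with mean $\mu$. Then, for every integer $j\ge0$,*

(a) $|\mathrm E\,h_s(u)-sP_\mu(s)|\le C\mu/\sqrt N$;

(b) $\mathrm E\,h_s(u)^2\le C\mu\sqrt L$;

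(c) $|h_s(j)|\le C\sqrt N$;

(d) $\sum_{i=1}^{N+1}|h_i(j)-h_{i-1}(j)|\le CL\sqrt j$.

*Proof.* See Appendix A. □

The bounds in (a) and (b) are proportional to $\mu$, so they can be summed over any number of bins. The next lemma makes the sum uniform over a family of thresholds.

**Lemma 2** (Mass Below the Thresholds). *Let $u$ be multinomial with parameters $N$ and $p$, and let $L\ge\max\{3,\log(e(N+1))\}$. Let $\mathcal S\subseteq\{0,\dots,N+1\}^b$ be a fixed family such that the sets $A_{\mathbf s}=\{(k,j):0\le j<s_k\}$, $\mathbf s\in\mathcal S$, have VC dimension at most 3. Then*

$$
\mathrm E\max_{\mathbf s\in\mathcal S}\Big|\sum_{k=1}^b\big[(u_k-Np(k))\mathrm I_{\{u_k<s_k\}}+h_{s_k}(u_k)\big]\Big|
\le C\sqrt N\,L^{1/4}\sqrt{\log L}.
$$

*Proof.* See Appendix B. □

Write $h^y$ for (7) with $N=n_y$. Our estimator of the true error is

$$
\hat\epsilon(\lambda)=\frac1n\sum_{y=0}^1\sum_{k=1}^b\Big[u_k^y\,\mathrm I_{\{u_k^y<s_k^y(\lambda)\}}+h^y_{s_k^y(\lambda)}(u_k^y)\Big].
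\tag{8}
$$

**Theorem 1** (Uniform Error Estimation). *For every $n\ge16$ and all $b$, $c_y$, $p^y$ and $\Pi^y$ as in Section 2,*

$$
\mathrm E\max_{\lambda\in[0,1]^2}|\hat\epsilon(\lambda)-\epsilon(\lambda)|\le C\rho_n .
$$

*Proof.* Fix $y$ and condition on $u^{1-y}$. By (2), for $j\le n_y$ the condition $j<s_k^y(\lambda)$ is an inequality that is affine in $(w_0,w_1)$. The sets $A_{\mathbf s}$ are thus nonnegativity sets of functions from a linear space of dimension at most three, or the complements of such sets. They have VC dimension at most 3 [6, Theorem 13.9].

Apply Lemma 2 with $N=n_y$ and $L=\log(e(n+1))$. Since $c_y/n_y=1/n$, equations (5) and (8) show that label $y$ contributes at most $C\sqrt{n_y}\,L^{1/4}\sqrt{\log L}/n\le C\rho_n$. □

## 4. The regularization parameter

### 4.1. Minimizing the estimated error

The thresholds are constant on each face of an arrangement of at most $b(n+2)$ lines in the $w$-square. Hence (8) can be minimized exactly by examining $O(b^2n^2)$ faces.

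**Corollary 1** (Oracle Inequality). *Under the conditions of Theorem 1, any minimizer $\hat\lambda$ of $\hat\epsilon$ satisfies*

$$
\mathrm E\,\epsilon(\hat\lambda)\le\mathrm E\min_\lambda\epsilon(\lambda)+C\rho_n .
$$

*In particular, $\mathrm{Reg}(\hat\lambda)\le C\rho_n$.*

*Proof.* For every sample, $\epsilon(\hat\lambda)\le\min_\lambda\epsilon(\lambda)+2\max_\lambda|\hat\epsilon(\lambda)-\epsilon(\lambda)|$. □

The family contains the histogram rule, at $\lambda=(0,0)$, and the knowledge-only classifier, at $\lambda=(1,1)$. Wrong knowledge therefore costs at most $C\rho_n$ relative to ignoring it, and correct knowledge is exploited to within the same amount.

### 4.2. A matching lower bound

**Theorem 2** (Lower Bound for Every Tuning Rule). *Let $c_0=c_1=1/2$. For every sufficiently large even $n$, there are $b\le3n$ and uncertainty classes $\Pi^0,\Pi^1$ such that every tuning rule has $\mathrm{Reg}(\hat\lambda)\ge\kappa\rho_n$ for some $p^0,p^1$. This remains true if the minimum in (4) is restricted to $\lambda_0=\lambda_1$.*

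*Proof.* See Appendix C. □

The construction makes about $(\log n)^{1/4}$ parameter values equally good. It does so with bins that charge, for each increase of $\lambda$, the amount that the other bins gain. One value is then improved by a narrow perturbation that the data cannot locate. The width of the perturbation produces the factor $(\log n)^{1/4}$, and the number of possible locations produces $(\log\log n)^{1/2}$.

**Corollary 2** (Minimax Regret). *For $c_0=c_1=1/2$ and all sufficiently large even $n$,*

$$
\inf_{\hat\lambda}\ \sup_{b,\,p^0,\,p^1,\,\Pi^0,\,\Pi^1}\mathrm{Reg}(\hat\lambda)\asymp\frac{(\log n)^{1/4}(\log\log n)^{1/2}}{\sqrt n}.
$$

*In this setting, no error estimator improves on the order of the bound in Theorem 1.*

*Proof.* Combine Corollary 1 and Theorem 2. A better estimator would give a better tuning rule, by the proof of Corollary 1. □

### 4.3. SURE-tuning

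In terms of $w$, the SURE rule [1, Corollary 1] is

$$
w_y=\min\Big\{1,\frac{\hat\sigma_y^2}{\|u^y/n_y-\bar p^y\|^2}\Big\},\qquad
\hat\sigma_y^2=\frac{1-\|u^y/n_y\|^2}{n_y-1}.
\tag{9}
$$

Squared error is sensitive to a discrepancy concentrated in a single bin, even one that is irrelevant to classification.

**Theorem 3** (Regret of SURE-Tuning). *Let $c_0=c_1=1/2$ and $n=2N$ with $N\ge9$. For $b=2N^3+1$, there are distributions $p^y$ and uncertainty classes, with $\bar p^y$ within total variation distance $N^{-1/3}$ of $p^y$, for which $\lambda=(1,1)$ has zero error and the SURE-tuned classifier has expected error at least $1/2-1/n$.*

*Proof.* See Appendix D. □

### 4.4. Leave-one-out tuning

The leave-one-out estimate at $\lambda$ is the fraction of sample points misclassified when each is deleted in turn and (2) is recomputed, with $\lambda$, $c_0$ and $c_1$ unchanged.

**Theorem 4** (Regret of Leave-One-Out Tuning). *Let $c_0=c_1=1/2$. For every sufficiently large even $n$, there are $b\asymp n^{1/3}$ and distributions $p^0,p^1$ such that, with the exact knowledge $\Pi^y=\{p^y\}$, every rule that minimizes the leave-one-out estimate has regret at least $\kappa n^{-1/3}$.*

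*Proof.* See Appendix D. □

## 5. Conclusion

The weight that prior knowledge deserves in RML classification can be learned at a cost that depends on neither the number of states nor the quality of the knowledge. For equiprobable classes, we have determined the worst-case order of this cost, including its logarithmic factors.

Our lower bound is asymptotic, and it concerns rules that return an RML classifier. It does not constrain classifiers outside that family. We have not optimized constants or run simulations. With the constant 40 in the bandwidth, smoothing begins only at thresholds above 40, so for very small samples (8) reduces to a Good–Turing estimate. Calibrating the bandwidth for such samples is a natural next step.

## Appendix A. Proof of Lemma 1

For a Poisson variable $u$ with mean $\mu$ and $|\xi|\le\pi$,

$$
|\mathrm E\,e^{i\xi u}|=e^{-\mu(1-\cos\xi)}\le e^{-\mu\xi^2/5}.
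\tag{A.1}
$$

Fourier inversion then gives $\max_jP_\mu(j)\le0.64\,\mu^{-1/2}$. Stirling's formula gives $\sup_\mu P_\mu(j)\le C(j+1)^{-1/2}$.

The case $s=0$ of (a)–(c) is trivial, so let $s\ge1$. Note that $1\le\ell_s\le L$. Part (c) follows from

$$
|h_s(j)|\le s\omega_s=\sqrt{40s\ell_s}\le\sqrt{40(N+1)}.
$$

### A.1. Parts (a) and (b)

Suppose that $\omega_s\ge1$. The bias in (a) is zero. Since $s\le40L$,

$$
\mathrm E\,h_s(u)^2=\mu sP_\mu(s-1)\le C\mu\sqrt s\le C\mu\sqrt L.
$$

Now suppose that $\omega=\omega_s<1$, so that $s>40\ell_s$. We will use

$$
e^{-s/4}\le e^{-\ell_s/2}\le\sqrt{s/N}.
\tag{A.2}
$$

*Case $\mu\le s/4$.* Both $|h_s(j)|/s$ and $\mathrm I_{\{j=s\}}$ are at most $e^{-(j-s)^2/s}\mathrm I_{\{j\ge1\}}$. Because $(j-s)^2/s\ge3s/4-j$,

$$
\mathrm E\big[e^{-(u-s)^2/s}\mathrm I_{\{u\ge1\}}\big]\le e^{-3s/4}\,\mathrm E[ue^u]=\mu\,e^{1-3s/4+\mu(e-1)}\le C\mu e^{-0.3s}.
$$

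By (A.2), the bias is at most $C\mu se^{-0.3s}\le C\mu/\sqrt N$. The second moment is at most $C\mu s^2e^{-0.3s}\le C\mu$.

*Case $\mu>s/4$.* Let $K(j)=e^{-j^2/s}\sin(\omega j)/(\pi j)$ and $\chi(\xi)=\mathrm E\,e^{i\xi(u-s)}$. If $Y$ is normal with mean zero and variance $2/s$, then $\mathrm E\,e^{iYj}=e^{-j^2/s}$. Hence

$$
\mathrm E\,K(u-s)=\mathrm E_Y\frac1{2\pi}\int_{Y-\omega}^{Y+\omega}\chi(\xi)\,d\xi,
\qquad
P_\mu(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\xi)\,d\xi .
$$

If $|Y|\le\omega/2$, the first interval contains $[-\omega/2,\omega/2]$ and lies in $[-\pi,\pi]$. By (A.1), the two integrals then differ by at most $Cs^{-1/2}e^{-s\omega^2/80}$. For any $Y$, each integral is at most $Cs^{-1/2}$ in modulus, by (A.1) and periodicity. Also $\Pr(|Y|>\omega/2)\le2e^{-s\omega^2/16}$. Since $s\omega^2=40\ell_s$,

$$
|\mathrm E\,K(u-s)-P_\mu(s)|\le Cs^{-1/2}e^{-\ell_s/2}\le C/\sqrt N .
$$

Removing the value $u=0$ changes the expectation by at most $e^{-s}\le C/\sqrt N$. Multiplying by $s<4\mu$ proves (a).

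Parseval's identity gives $\sum_{j\in\mathbb Z}\sin^2(\omega j)/(\pi j)^2=\omega/\pi$. Thus

$$
\mathrm E\,h_s(u)^2\le Cs^2\omega\mu^{-1/2}\le Cs\sqrt{\ell_s}\le C\mu\sqrt L,
$$

which proves (b).

### A.2. Part (d)

All terms vanish for $j=0$, so let $j\ge1$. The indices with $\omega_s\ge1$ form an initial segment of length at most $40L$. They contribute variation at most $2j\,\mathrm I_{\{j\le40L\}}\le C\sqrt{Lj}$.

For the remaining indices, treat $s\in[1,N+1]$ as real, and put $z=(s-j)/\sqrt s$ and $\Omega=\sqrt{40\ell_s}$. The second line of (7) is

$$
H(s)=\frac{\sqrt s}\pi\,e^{-z^2}\int_0^\Omega\cos(vz)\,dv .
$$

With primes denoting derivatives in $s$, we have

$$
z'\ge\frac1{2\sqrt s},\qquad \sqrt s\le\sqrt j+|z|,\qquad |\Omega'|\le\frac4s .
$$

It follows that $|H|\le C\sqrt{Lj}$ and

$$
|H'|\le e^{-z^2}\Big[\frac{\Omega+4}{\sqrt s}+\sqrt s\,(\Omega^2+2|z|\Omega)\,z'\Big]
\le CL(\sqrt j+|z|)(1+|z|)e^{-z^2}z' .
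$$

Integration in $z$ gives $\int|H'|\,ds\le CL\sqrt j$. Adding the jump at the end of the initial segment proves (d).

## Appendix B. Proof of Lemma 2

### B.1. Comparison with Poisson counts

Let $B$ be a set of bins with $p(B)\le1/2$, and let $\tilde u_k$ be independent Poisson variables with means $Np(k)$. For every nonnegative function $F$,

$$
\mathrm E\,F((u_k)_{k\in B})\le3\,\mathrm E\,F((\tilde u_k)_{k\in B}).
\tag{B.1}
$$

Indeed, $u$ has the law of $\tilde u$ conditioned on having total $N$. The likelihood ratio of the counts in $B$ is therefore at most $\max_jP_{N(1-p(B))}(j)/P_N(N)$. The numerator is at most $0.64\sqrt{2/N}$, and the denominator is at least $1/(e\sqrt N)$.

At most one bin has probability above $1/2$. By Lemma 1(c), it contributes at most $C\sqrt N$ to the expectation in Lemma 2. Start with the other bins as singletons, and merge two groups whenever their combined probability is at most $1/2$. At most three groups remain. By (B.1), it suffices to prove the lemma for independent Poisson counts $u_k$ with means $\mu_k$ satisfying $\sum_k\mu_k\le N$.

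### B.2. A bound for random signs

Let $f_k(s)$ be real numbers with $f_k(0)=0$ and $\sum_s|f_k(s)-f_k(s-1)|\le V_k$. Put

$$
V^2=\sum_kV_k^2,\qquad R^2=\max_{\mathbf s\in\mathcal S}\sum_kf_k(s_k)^2\le V^2 .
$$

For independent uniform signs $\sigma_k$ and every $T\ge3$, we claim that

$$
\mathrm E\max_{\mathbf s\in\mathcal S}\Big|\sum_k\sigma_kf_k(s_k)\Big|\le C\,(R+V/T)\sqrt{\log T}.
\tag{B.2}
$$

Assume $V>0$, and give the point $(k,j)$ mass $V_k|f_k(j+1)-f_k(j)|/V^2$. This defines a measure $Q$ of total mass at most one, and

$$
\sum_k\big(f_k(s_k)-f_k(\tilde s_k)\big)^2\le V^2\,Q(A_{\mathbf s}\,\triangle\,A_{\tilde{\mathbf s}}).
$$

By Haussler's bound, a class of VC dimension at most 3 has an $L_1(Q)$-cover of radius $\delta<1$ with at most $C\delta^{-3}$ elements [12, Theorem 2.6.4]. The vectors $(f_k(s_k))_k$, together with zero, therefore have Euclidean covering number at most $(CV/x)^6$ at radius $x\le V$.

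Dudley's inequality [12, Corollary 2.2.8] bounds the left side of (B.2) by $C\int_0^R\sqrt{\log(CV/x)}\,dx$. Splitting this integral at $V/T$ proves the claim.

### B.3. Completion of the proof

By (6) and Lemma 1(a), the sum in Lemma 2 has expectation at most $C\sum_k\mu_k/\sqrt N\le C\sqrt N$ in absolute value, for every $\mathbf s$. By symmetrization [12, Lemma 2.3.1], it remains to bound its two parts with random signs attached.

For $f_k(s)=(u_k-\mu_k)\mathrm I_{\{u_k<s\}}$, take $V_k=|u_k-\mu_k|$ and $T=3$ in (B.2). This part is at most $C\,\mathrm E\,V\le C\sqrt N$.

For $f_k(s)=h_s(u_k)$, we follow the localization argument of [13]. Put

$$
Z=\mathrm E\max_{\mathbf s}\Big|\sum_k\sigma_kh_{s_k}(u_k)\Big|.
$$

Lemma 1(d) allows $V_k=CL\sqrt{u_k}$, so $\mathrm E\,V\le CL\sqrt N$. By Lemma 1(c), squaring is $C\sqrt N$-Lipschitz on the range of $h$. Symmetrization and the contraction inequality [14, Theorem 4.12], followed by Lemma 1(b), give

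$$
\mathrm E\,R^2\le\max_{\mathbf s}\sum_k\mathrm E\,h_{s_k}(u_k)^2+C\sqrt N\,Z\le CN\sqrt L+C\sqrt N\,Z .
$$

Taking $T=L$ in (B.2) now yields

$$
Z\le C\sqrt{\log L}\,\big(\sqrt N\,L^{1/4}+N^{1/4}\sqrt Z\big).
$$

Hence $Z\le C\sqrt N\,(L^{1/4}\sqrt{\log L}+\log L)\le C\sqrt N\,L^{1/4}\sqrt{\log L}$.

## Appendix C. Proof of Theorem 2

We reduce the problem to testing several mixtures, a standard method described in [15, Ch. 2]. Let $N=n/2$ be large, and put

$$
m=\lceil N^{1/3}\rceil,\qquad \mu=\frac N{8m},\qquad a=\frac{m\sqrt{2\mu}}{2N}=\frac14\sqrt{\frac mN},\qquad \eta=N^{-3},\qquad\zeta=N^{-1/4},
$$

$$
\omega=\frac{\sqrt{\log N}}{10},\qquad J=\lfloor\sqrt\omega\rfloor,\qquad t_j=\frac12+\frac j{2J}\quad(1\le j\le J),\qquad
\beta=\kappa_0\sqrt{\frac{\omega\log J}m}.
$$

Here $\kappa_0$ is a small constant, chosen in C.3. Note that

$$
a\beta\asymp\rho_n,\qquad \frac a{\sqrt m}+a\zeta=O(N^{-1/2})=o(a\beta).
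\tag{C.1}
$$

All error terms below are uniform in $j$ and in the tuning rule.

### C.1. Mixing distributions

Let $\Gamma$ be the normal law with mean 1 and variance $1/2$. If $x\sim\Gamma$ and $z\mid x\sim\mathcal N(x,1)$, then $z$ has the $\mathcal N(1,3/2)$ density, which we call $f$, and $x\mid z\sim\mathcal N((z+2)/3,1/3)$. Define

$$
g(t)=\int x\,\Phi(x+t)\,\Gamma(dx),\qquad\text{so that}\qquad g'(t)=f(-t)\,\frac{2-t}3 .
$$

Thus $g$ is increasing and Lipschitz on $[0,2]$, and $g'\asymp1$ on $[0,1]$.

Let $S(v)=(\sin v/v)^2$. Then $S(\omega v)=\int e^{i\xi v}\Lambda(d\xi)$, where $\Lambda$ is the symmetric triangular probability law on $[-2\omega,2\omega]$. Define the real function

$$
\theta_j(x)=-\frac\beta{f(-t_j)}\int\exp\Big(\frac{3\xi^2}2+i\xi(3x-2+t_j)\Big)\Lambda(d\xi)
$$

and the signed measure $\nu_j(dx)=\theta_j(x)\Gamma(dx)$. We have $|\theta_j|\le C\beta e^{6\omega^2}=C\beta N^{0.06}\to0$. Hence

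$$
G_0=\tfrac12\Gamma+\tfrac12\delta_0,\qquad G_j=G_0+\nu_j-\nu_j(\mathbb R)\,\delta_0
$$

are probability laws, each bounded above by $\Gamma+\delta_0$. The conditional law of $x$ given $z$ yields

$$
q_j(z):=\int\varphi(z-x)\,\nu_j(dx)=-\beta\,\frac{f(z)}{f(-t_j)}\,S(\omega(z+t_j)).
\tag{C.2}
$$

We have $\int x\varphi(z-x)\nu_j(dx)=zq_j(z)+q_j'(z)$ and $\int S(\omega v)\,dv=\pi/\omega$. Integrating the first identity over $z>-t$ gives

$$
v_j(t):=\int x\,\Phi(x+t)\,\nu_j(dx)=\beta\,\frac{f(-t)}{f(-t_j)}\,S(\omega(t-t_j))+O(\beta/\omega),
$$

uniformly in $t$. Since $J^2\le\omega$, it follows that

$$
v_j(t_j)=\beta(1+o(1)),\qquad v_j(t)\le C\beta\big(\mathrm I_{\{|t-t_j|<1/(4J)\}}+1/\omega\big).
\tag{C.3}
$$

Under hypothesis $j$, draw $m$ independent values from $G_j$ and apply the truncation $T(x)=x\,\mathrm I_{\{|x|\le\log N\}}$ to each. Call the results $x_1,\dots,x_m$. We write $\Pr_j$ and $\mathrm E_j$ for the joint law of these values, the sample, and any randomization.

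### C.2. The bins

Put

$$
\gamma_j=a\big(g(t_{j+1})-g(t_j)\big)\quad(j<J),\qquad \gamma_J=\frac18,\qquad
\alpha_j=\frac{\gamma_j}{(t_j+\zeta)\sqrt{2\mu}} .
$$

For $j<J$ we have $\gamma_j\asymp a/J$. For large $N$, every $\alpha_j$ is at least $1/N$, and $\sum_j\alpha_j=o(1)$. We use four kinds of bins, with the following probabilities per bin.

| Bins | $p^0$ | $p^1$ | $\bar p^0$ | $\bar p^1$ |
|---|---|---|---|---|
| signal bins $k=1,\dots,m$ | $(\mu-x_k\sqrt{\mu/2})/N$ | $(\mu+x_k\sqrt{\mu/2})/N$ | $0$ | $1/N$ |
| toll bins $j=1,\dots,J$ | $\gamma_j$ | $0$ | $0$ | $\alpha_j$ |
| $2N$ bins of type A | $0$ | $1/(16N)$ | $1/(16N)$ | $1/(16N)$ |
| $2N$ bins of type B | $1/(16N)$ | $0$ | $(1+\eta)/(16N)$ | $1/(16N)$ |

For each $y$, one further *remainder bin* carries the remaining mass of $p^y$ and $\bar p^y$, and no mass of the other label. Each column of the table totals less than $1/2$, and $b=m+J+4N+2\le3n$. Take $\Pi^y=\{\bar p^y\}$. These classes do not depend on $x$ or on the hypothesis.

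*Types A and B.* At least $N$ bins of each type are empty. If $w_1<w_0$, the empty bins of type A are misclassified. If $w_1\ge(1+\eta)w_0$, the empty bins of type B are misclassified. Either case costs at least $1/32$. This cost is avoided only if

$$
w_0\le w_1<(1+\eta)w_0 .
\tag{C.4}
$$

When $w_0=w_1>0$, all bins of types A and B, and both remainder bins, are classified without error.

*Signal bins.* For $w_1<1$, define

$$
t=t(w)=\frac{w_1}{(1-w_1)\sqrt{2\mu}},\qquad r=\frac{1-w_0}{1-w_1}.
$$

Put $t=\infty$ if $w_1=1$. For $w_1<1$, a signal bin receives label 1 exactly when

$$
u_k^1-ru_k^0+t\sqrt{2\mu}\ge0 .
\tag{C.5}
$$

Let $W$ be the set of $w$ satisfying (C.4) and $t\le2$. On $W$, we have $1\le r\le1+\eta t\sqrt{2\mu}\le1+N^{-2}$.

Regret is unchanged if we replace $\epsilon(w)$ by

$$
e(w):=\epsilon(w)-\frac12\sum_{k\le m}p^1(k)
=-\frac am\sum_{k\le m}x_k\psi_w(k)+(\text{error on the other bins}).
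\tag{C.6}
$$

The first term on the right has magnitude at most $a\log N=o(1)$.

*Toll bins.* Toll bin $j$, with label-0 count $u$, receives label 1 exactly when $w_1\alpha_j\ge(1-w_0)u/N$. It then costs $\gamma_j/2$.

Let $\mathcal T$ be the event that $|u/(N\gamma_j)-1|\le\zeta/4$ for every toll bin. Since $\zeta^2N\gamma_j\ge\kappa N^{1/6}/J$, Chernoff's bound gives $\Pr(\mathcal T^c)=o(1/N)$. On $\mathcal T$, the following statements hold.

(i) If (C.4) holds and $t\ge t_j+2\zeta$, toll bin $j$ is misclassified.

(ii) If $w_0=w_1$ and $t\le t_j$, toll bin $j$ is classified correctly.

To prove (i), note that (C.4) gives $(1-w_0)u/N\le(1-w_1)u/N+\eta w_1$. This settles the case $w_1=1$, because $\alpha_j>\eta$. Otherwise, the claim follows from

$$
t\sqrt{2\mu}\,(\alpha_j-\eta)\ge\gamma_j(1+\zeta/2)(1-N^{-2})\ge u/N .
$$

For (ii), note that $t\sqrt{2\mu}\,\alpha_j\le\gamma_jt_j/(t_j+\zeta)<\gamma_j(1-\zeta/4)\le u/N$.

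### C.3. The hypothesis cannot be identified

Consider the model in which, given $x$, all counts outside the remainder bins are independent Poisson variables with the same means as before. Apply (B.1) to both labels, conditionally on $x$. The expectation of any nonnegative function of $x$ and these counts is then at most 9 times its expectation in the Poisson model.

In the original model, these counts determine the whole sample. Extend the tuning rule arbitrarily to count vectors that cannot occur there. In the Poisson model, only the signal bins carry information about the hypothesis.

Let $M_x$ be the Poisson law of the pair of counts in a signal bin with parameter $x$, and put $Q_j=\int M_{T(x)}\,G_j(dx)$. Direct calculation gives

$$
\sum\frac{M_xM_{\tilde x}}{M_0}=e^{x\tilde x}=\int\frac{\varphi(z-x)\varphi(z-\tilde x)}{\varphi(z)}\,dz,
$$

where the sum is over pairs of counts. Since $Q_0\ge M_0/2$,

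$$
\chi^2(Q_j\|Q_0)\le2\Big[\iint e^{T(x)T(\tilde x)}\nu_j(dx)\nu_j(d\tilde x)-\nu_j(\mathbb R)^2\Big]
\le2\int\frac{q_j^2}\varphi+O(N^{-2})\le\frac{C\beta^2}\omega .
$$

To remove the truncation, we used $|\nu_j|\le\Gamma$, the inequality $x\tilde x\le(x^2+\tilde x^2)/2$, and the bound $\int_{|x|>\log N}e^{x^2/2}\,\Gamma(dx)=O(N^{-2})$. The last step uses (C.2) and the boundedness of $f^2/\varphi$.

For a sufficiently small constant $\kappa_0$, it follows that

$$
1+\chi^2(Q_j^{\otimes m}\|Q_0^{\otimes m})\le\exp(C\kappa_0^2\log J)\le\sqrt J .
$$

Given a tuning rule $\hat w$, define the disjoint events $\mathcal E_j=\{|t(\hat w)-t_j|<1/(4J)\}$. Let $\widetilde{\Pr}_0$ denote the Poisson model with mixing law $G_0$. Two applications of the Cauchy–Schwarz inequality give

$$
\frac1J\sum_{j=1}^J{\Pr}_j(\mathcal E_j)\le\frac{9J^{1/4}}J\sum_{j=1}^J\widetilde{\Pr}_0(\mathcal E_j)^{1/2}\le9J^{-1/4}\to0 .
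\tag{C.7}
$$

### C.4. The error on the signal bins

Under hypothesis $j$, put

$$
\Delta_j=\sup_{w\in W}\Big|\frac1m\sum_{k\le m}x_k\psi_w(k)-\frac{g(t(w))}2-v_j(t(w))\Big| .
$$

We claim that

$$
\mathrm E_j\Delta_j\le C/\sqrt m .
\tag{C.8}
$$

It suffices to work in the Poisson model, where the triples $(x_k,u_k^0,u_k^1)$ are independent and identically distributed. By (C.5), $\psi_w(k)$ is the indicator of a half-plane in the counts. Half-planes have VC dimension 3, and $\mathrm E\,x_k^2\le C$. Symmetrization and the covering argument of B.2, with weights proportional to $x_k^2$, show that the average deviates from its mean by at most $C/\sqrt m$, uniformly over $W$ and in expectation.

Given $x_k$, the variable $u_k^1-ru_k^0$ has mean $x_k\sqrt{2\mu}+O(1)$ and variance $2\mu+O(1)$. The Berry–Esseen theorem therefore gives

$$
\Pr(\psi_w(k)=1\mid x_k)=\Phi(x_k+t)+O(\mu^{-1/2}).
$$

Consequently, $\mathrm E[x_k\psi_w(k)]=g(t)/2+v_j(t)+O(\mu^{-1/2})$, where the remainder also absorbs the truncation. Since $\mu\asymp m^2$, this proves (C.8).

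### C.5. Comparing the tuning rule with the best parameters

Put $e_0=-a\,g(t_1)/2$. Let $w^j$ be the parameter with $w_0=w_1$ and $t=t_j$.

On $\mathcal T$, this parameter misclassifies exactly the toll bins $1,\dots,j-1$, by (i) and (ii). Their total cost is $a(g(t_j)-g(t_1))/2$. Therefore

$$
e(w^j)\le e_0-a\,v_j(t_j)+a\Delta_j .
$$

Off $\mathcal T$ we use $|e|\le2$. By (C.1), (C.3) and (C.8),

$$
\mathrm E_j\,e(w^j)\le e_0-a\beta(1-o(1)).
\tag{C.9}
$$

Next consider $\hat w$ on $\mathcal T$, and write $t=t(\hat w)$. If (C.4) fails or $t\ge t_J+2\zeta$, then $e(\hat w)\ge1/32-o(1)\ge e_0$.

Otherwise $\hat w\in W$. Let $i$ be the least index with $t<t_i+2\zeta$. Toll bins $1,\dots,i-1$ are misclassified, and $g(t)\le g(t_i)+C\zeta$. Hence

$$
e(\hat w)\ge e_0-Ca\zeta-a\,v_j(t)-a\Delta_j .
$$

In either case, (C.1), (C.3) and (C.8) yield

$$
\mathrm E_j\,e(\hat w)\ge e_0-Ca\beta\,{\Pr}_j(\mathcal E_j)-o(a\beta).
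\tag{C.10}
$$

Subtract (C.9) from (C.10), average over $j$, and use (C.7):

$$
\frac1J\sum_{j=1}^J\mathrm E_j\big[\epsilon(\hat w)-\epsilon(w^j)\big]\ge a\beta(1-o(1))\ge\kappa\rho_n .
$$

Thus, for some $j$ and some $(x_1,\dots,x_m)$, the expected error of $\hat w$ exceeds that of the fixed parameter $w^j$ by at least $\kappa\rho_n$. Since $w^j$ has equal coordinates and $n_0=n_1$, it corresponds to $\lambda_0=\lambda_1$. This proves both assertions.

## Appendix D. Proofs of Theorems 3 and 4

### D.1. SURE-tuning

Write $D_y=\|u^y/N-\bar p^y\|^2$. The stationary point in [1, Corollary 1] is

$$
\tilde\lambda=\frac{N\hat\sigma_y^2}{(N-1)\hat\sigma_y^2+D_y}.
$$

When $\tilde\lambda>1$, the rule given there returns 1. Substitution in (2) gives (9).

Put $M=N^3$ and $\varepsilon=N^{-1/3}<1/2$. Let $p^0$ and $p^1$ be uniform on disjoint sets of $M$ bins each, and let $\delta_*$ be the point mass on the remaining bin. Take singleton uncertainty classes with

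$$
\bar p^0=(1-\varepsilon)p^0+\varepsilon\delta_*,\qquad \bar p^1=(1-\varepsilon)p^1+\varepsilon p^0 .
$$

The classifier with $\lambda=(1,1)$ has zero error.

We always have $\hat\sigma_0^2\le1/N$ and $D_0\ge\varepsilon^2$, so SURE gives $w_0\le1/(N\varepsilon^2)=\varepsilon$. With probability at least $1-1/(2N)$, the label-1 sample has no repeated value. In that case $\hat\sigma_1^2=1/N$ and

$$
D_1=\frac1N+\frac{(1-\varepsilon)^2+\varepsilon^2-2(1-\varepsilon)}M\le\frac1N,
$$

so $w_1=1$. Every empty bin in the support of $p^0$ then has

$$
\hat p^1(k)=\varepsilon/M\ge w_0(1-\varepsilon)/M=\hat p^0(k)
$$

and is misclassified. The expected error is at least

$$
\frac12\Big(1-\frac1{2N}\Big)\Big(1-\frac NM\Big)\ge\frac12-\frac1n .
$$

### D.2. Leave-one-out tuning

Let $N=n/2$. Deleting a label-$y$ point from bin $k$ cannot increase $\hat p^y(k)$, and it leaves $\hat p^{1-y}$ unchanged. For every $\lambda$, the leave-one-out estimate is therefore at least the resubstitution estimate.

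Let $\mathcal F$ be the event that $|u_k^1-u_k^0|\ge2$ for all $k$. On $\mathcal F$, the two estimates agree at $\lambda=(0,0)$. Moreover, the histogram classifier is the unique minimizer of resubstitution among all classifiers. On $\mathcal F$, every leave-one-out minimizer therefore produces the histogram classifier.

Take $b=2\lfloor\delta N^{1/3}\rfloor$, where $\delta>0$ is a small constant, and put $\mu=N/b$. Define

$$
p^1(k)=\frac{\mu+(-1)^k\sqrt\mu}N,\qquad p^0(k)=\frac{\mu-(-1)^k\sqrt\mu}N .
$$

With $\Pi^y=\{p^y\}$, the choice $\lambda=(1,1)$ gives the Bayes classifier.

The difference $u_k^1-u_k^0$ has mean $2(-1)^k\sqrt\mu$ and variance $2\mu(1+o(1))$. By the Berry–Esseen theorem, it has the wrong sign with probability $\Phi(-\sqrt2)+o(1)>0.07$. The same theorem gives

$$
\Pr(\mathcal F^c)\le Cb/\sqrt\mu\le C\delta^{3/2}.
$$

Choose $\delta$ so that this is at most $0.02$. In each bin, the tuned classifier then disagrees with the Bayes classifier with probability at least $0.05$. Each disagreement costs $\sqrt\mu/N$, so the regret is at least

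$$
0.05\,b\sqrt\mu/N=0.05\sqrt{b/N}\ge\kappa n^{-1/3}.
$$
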